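# Coin-Free Planning with Multi-Step Transition Look-Ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with $\ell$-step transition look-ahead sees the next $\ell$ random transition tables before it acts. Pla et al. (2026b) plan near-optimally in this model by sampling a dictionary of tables. We ask whether the sampling can be removed, and show that the answer depends on the guarantee sought. First, near-optimality at every look-ahead window is achievable in deterministic polynomial time for all fixed $\ell$ if and only if constant-depth threshold circuits can be derandomized. Look-ahead depth matches circuit depth up to a constant factor, and even subexponential time would prove $\mathsf{NEXP}\not\subseteq\mathsf{TC}^0$. Second, near-optimal expected return needs no coins and no assumption. We give a deterministic memoryless planner that builds its dictionaries from the window it is shown. Its running time is polynomial for fixed accuracy and discount, fully polynomial when a table has entropy at least of order $\log^2M$, and always $M^{O(\log M)}$. Here $M$ is the product of input size, effective horizon and inverse accuracy. Third, improving this bound to $M^{o(\log M)}$ would again prove $\mathsf{NEXP}\not\subseteq\mathsf{TC}^0$.

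## 1 Introduction

In reinforcement learning with transition look-ahead, the agent learns in advance where each sequence of $\ell$ actions would take it. This information is a window of $\ell$ random tables, each listing a successor for every state–action pair. There are exponentially many windows, so dynamic programming over all of them is infeasible. The known remedy is to draw polynomially many tables, called a dictionary, and to plan as if every future table came from it.

The dictionary is the only random ingredient of that method. The model is given explicitly, and ordinary planning in it is deterministic, so one may wonder whether the coins are needed. Look-ahead also suggests a substitute for them, since the agent is handed $\ell$ genuine samples of the law it wants to simulate. But a dictionary needs far more than $\ell$ samples, and waiting to collect them would forfeit the discounted reward. *Can the window serve as its own dictionary?*

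**Related work.** Merlis (2024) studied one-step look-ahead. Pla et al. (2026a) proved that exact planning is polynomial for $\ell=1$ and NP-hard for $\ell\ge2$. Lu et al. (2025) and Merlis (2026) obtain tractability by restricting the agent to batched policies. Our starting point is the randomized approximation scheme of Pla et al. (2026b), which competes with all policies and whose dictionary recursion we reuse. We know of no earlier deterministic subexponential scheme for this problem. Sampling is a classical tool in planning (Rust, 1997; Kearns et al., 2002). The known lower bounds for deterministic methods (Chow and Tsitsiklis, 1989) concern oracle access to continuous models and do not apply to explicit tabular inputs.

Using the input as a source of randomness is the idea behind typically-correct derandomization (Goldreich and Wigderson, 2002; Shaltiel, 2011; Kinne et al., 2012). Those results rely on a hardness assumption, or on a weak model for which lower bounds are known. Look-ahead values turn out to express arbitrary constant-depth threshold circuits, so our unconditional algorithm instead exploits the sliding of the window. Its tools are standard: interval coding (Han and Hoshi, 1997), small-bias sets (Alon et al., 1992), expander sampling (Goldreich and Wigderson, 1997), and the fooling of rectangles by expander edges (Impagliazzo et al., 1994).

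Our reduction writes a circuit as a difference of two convex functions, as is done for neural networks (Zhang et al., 2018). It then pays the agent to report truthfully, an idea that Azar and Micali (2013) connected to threshold circuits. The converse uses conditional expectations in the manner of Goldreich (2011).

**Contribution.** We first show that derandomizing the scheme of Pla et al. (2026b) is equivalent to derandomizing constant-depth threshold circuits (Theorem 1). We then give an unconditional deterministic planner with near-optimal expected return (Theorem 2). Finally, we show that lowering the order of its quasi-polynomial exponent would yield circuit lower bounds (Theorem 3).

## 2 Setting and objectives

### 2.1 Markov decision processes with transition look-ahead

Let $\mathcal M=(\mathcal S,\mathcal A,P,r)$ be a finite MDP with rational data, rewards in $[0,1]$ and rational discount $\gamma\in(0,1)$. Write $|\mathcal M|$ for its encoding length, including $\gamma$, and $V_{\max}=(1-\gamma)^{-1}$. Logarithms are binary.

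A *table* is an element of $\Omega=\mathcal S^{\mathcal S\times\mathcal A}$. The tables $\Theta_0,\Theta_1,\dots$ are i.i.d. with law $L=\bigotimes_{s,a}P(\cdot\mid s,a)$, and $S_{t+1}=\Theta_t(S_t,A_t)$. Before choosing $A_t$, the agent sees the *window* $C_t=\Theta_{t:t+\ell-1}$. Throughout, $\ell\ge2$ is fixed. The optimal value satisfies $V^\star=\max_aQ^\star$, where

$$
Q^\star(s,\theta_{0:\ell-1},a)=r(s,a)+\gamma W(\theta_0(s,a),\theta_{1:\ell-1}),\qquad
W(u,\theta_{1:\ell-1})=\mathbb E_{\Theta\sim L}V^\star(u,\theta_{1:\ell-1},\Theta).
\tag{1}
$$

We put $v^\star(s)=\mathbb E\,V^\star(s,C_0)$.

### 2.2 Coin-free planners

**Definition 1.** A *coin-free planner* is a deterministic algorithm that maps $(\mathcal M,\varepsilon,s,c)$ to an action $\pi(s,c)$, where $\varepsilon\in(0,1)$ and $c\in\Omega^\ell$. It is *uniformly near-optimal* if

$$
V^\star(s,c)-V^\pi(s,c)\le\varepsilon V_{\max}\quad\text{for all }(s,c).
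\tag{U}
$$

It is *near-optimal on average* if

$$
\mathbb E_{C\sim L^{\otimes\ell}}\max_s\,[V^\star(s,C)-V^\pi(s,C)]\le\varepsilon V_{\max}.
\tag{A}
$$

Running times are per decision and are measured in $M:=|\mathcal M|V_{\max}/\varepsilon$. The definition covers deterministic preprocessing, which can be repeated at each call. Pla et al. (2026b) achieve (U) with high probability using coins. Condition (A) implies that the expected return from each state $s$ is at least $v^\star(s)-\varepsilon V_{\max}$.

### 2.3 Dictionaries

A *dictionary* is the uniform distribution on a list of $N$ tables. We allow one dictionary $\mu_j$ for each unseen date $j=\ell,\dots,K+\ell-1$. Starting from $\widehat W_{K+1}=0$, define for $t=K,\dots,1$

$$
\begin{aligned}
\widehat V_t(u,z_{t:t+\ell-1})&=\max_a\{r(u,a)+\gamma\widehat W_{t+1}(z_t(u,a),z_{t+1:t+\ell-1})\},\\
\widehat W_t(u,z_{t:t+\ell-2})&=\mathbb E_{z\sim\mu_{t+\ell-1}}\widehat V_t(u,z_{t:t+\ell-2},z).
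\end{aligned}
\tag{2}
$$

At the window $c=\theta_{0:\ell-1}$, the *greedy action* maximizes $r(s,a)+\gamma\widehat W_1(\theta_0(s,a),\theta_{1:\ell-1})$, with a fixed rule for ties. It needs (2) only on observed and dictionary tables, and so costs $O(K|\mathcal S||\mathcal A|N^\ell)$ arithmetic operations. Our dictionaries depend on $c$ but not on $s$. We measure their quality by

$$
\operatorname{err}(c)=\max_u|\widehat W_1-W|(u,\theta_{1:\ell-1}).
$$

## 3 Hardness of uniform derandomization

A *threshold circuit* has literals and constants as inputs, and gates of the form $\mathbf 1[g_1+\dots+g_f\ge k]$. Its size is the number of inputs and wires. The class $\mathsf{TC}^0$ consists of the languages with non-uniform threshold circuits of constant depth and polynomial size.

The problem $\mathrm{CAPP}_d$ asks, given a depth-$d$ threshold circuit and $1/\delta$ in unary, for its acceptance probability on uniform inputs within $\delta$. Sampling solves it immediately. A deterministic solution would have the following consequence.

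**Fact 1** (Santhanam and Williams, 2014). Suppose that, for every constant depth and polynomial size bound, a deterministic $2^{n-\omega(\log n)}$-time algorithm distinguishes unsatisfiable $n$-input threshold circuits from those accepting at least $2^{n-2}$ inputs. Then $\mathsf{NEXP}\not\subseteq\mathsf{TC}^0$.

This separation is widely believed and, to our knowledge, remains open.

**Theorem 1 (Look-ahead depth is circuit depth).** The following are equivalent.

- (a) For every fixed $\ell$, some coin-free planner achieves (U) in time $\operatorname{poly}(M)$.
- (b) For every fixed $\ell$, some deterministic algorithm computes $v^\star(s)$ within $\varepsilon V_{\max}$ in time $\operatorname{poly}(M)$.
- (c) For every fixed $d$, $\mathrm{CAPP}_d$ is solvable in deterministic polynomial time.

More precisely, $\mathrm{CAPP}_d$ reduces to either task at depth $\ell=d+3$, for any fixed rational $\gamma$. Both tasks at depth $\ell$ reduce to $\mathrm{CAPP}_{O(\ell)}$. If (a) or (b) holds even with time $2^{M^{o(1)}}$, then $\mathsf{NEXP}\not\subseteq\mathsf{TC}^0$.

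*Proof sketch.* A circuit's output on $x$ is proportional to the difference between the values of two $d$-round games against chance. In these games the player knows $x$ but not the future chance moves. Ordinary transitions cannot implement those moves, because look-ahead would reveal them. We therefore place each move at the far end of the window and have the agent report it when it appears. A final audit makes truthful reporting optimal.

For the converse, unrolling (2) for $\ell$ steps leaves only dictionary tables. Each $\widehat V_t$ therefore has a circuit of depth $O(\ell)$, however long the horizon. The dictionaries can then be chosen bit by bit, backward in time. Appendix A.1 gives the proof. ∎

## 4 Near-optimal planning without coins

### 4.1 Algorithm

A single uniform seed can be expanded deterministically into a whole dictionary. The natural plan is thus to turn each observed table into a seed. The obstacle is that the information content of a table fluctuates, so an observed table usually holds fewer bits than are needed to simulate a new one.

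We use part of $\theta_0$ to pad the other tables to full seeds. This leaves only $\ell-1$ seeds, although $V^\star$ depends on $\ell$ tables. The rest of $\theta_0$ provides a mask that lets us use each seed again.

**Parameters.** Set

$$
k=\lceil\log(24\ell V_{\max}^2/\varepsilon)\rceil,\qquad \eta=2^{-k},\qquad
\Lambda=k+\lceil\log(|\mathcal S|^2|\mathcal A|)\rceil,\qquad K=\lceil kV_{\max}\rceil.
$$

Note that $\Lambda\ge k\ge6$. Let $h\ge0$ be an integer within $1$ of $\operatorname{Ent}(L)/2$, where $\operatorname{Ent}$ is Shannon entropy.

Cut the list of state–action pairs into two *halves*, so that $\theta=(\theta^1,\theta^2)$ and $L=L_1\otimes L_2$, with $|\operatorname{Ent}(L_i)-h|\le\Lambda-1$. Such a cut exists because each entry has entropy at most $\Lambda/2$. Approximate logarithms suffice to find it. Put

$$
\Delta=\lceil h/(20\ell)\rceil+11\ell\Lambda k,\qquad m=h+\Delta,\qquad \lambda=\eta^2/(5|\mathcal S|).
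$$

**Encoding tables.** Order the values of half $i$ lexicographically. Assign them consecutive intervals $[F_i(\theta^i),F_i(\theta^i)+L_i(\theta^i))$ that partition $[0,1)$. Let $G_i(U)$ be the value whose interval contains $U$. Both $F_i$ and $G_i$ are computed exactly, entry by entry, in polynomial time.

We identify bit strings with dyadic numbers and write $[U]_j$ for the first $j$ bits of $U$. A *seed* $\sigma=(\sigma^1,\sigma^2)\in\{0,1\}^{2m}$ decodes to the table $G(\sigma)=(G_1(\sigma^1),G_2(\sigma^2))$.

**Expanding seeds.** A multiset $B\subseteq\{0,1\}^{2m}$ is *$\lambda$-biased* if every nontrivial character of $\mathbb F_2^{2m}$ has mean at most $\lambda$ in absolute value on $B$. Alon et al. (1992) construct one deterministically in time $\operatorname{poly}(m/\lambda)$. Its size is a power of two and is at most $(4m/\lambda)^2$.

> **Algorithm 1: Window-Plan**
>
> **Input:** $\mathcal M$, $\varepsilon$, a state $s$, a window $\theta_{0:\ell-1}$.
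>
> 1. If $h<4\ell\Delta$, let every $\mu_j$ be uniform on the list $(G(\sigma))_{\sigma\in\{0,1\}^{2m}}$ and go to step 7.
> 2. Form the string $R=([F_1(\theta_0^1)]_{h-\Delta},[F_2(\theta_0^2)]_{h-\Delta})$.
> 3. From disjoint parts of $R$, read strings $\xi_j^i\in\{0,1\}^{2\Delta}$ for $1\le j<\ell$ and $i\in\{1,2\}$, a string $w\in\{0,1\}^m$, and the index of an element $\beta^\circ\in B$.
> 4. For $1\le j<\ell$, set $\sigma_j^i=[F_i(\theta_j^i)+L_i(\theta_j^i)\xi_j^i]_m$.
> 5. Set $b=(w,\,w\oplus[\beta^\circ]_m)$ and $\sigma_{t+\ell-1}=\sigma_t\oplus b$ for $t=1,\dots,K$.
> 6. For $j\ge\ell$, let $\mu_j$ be uniform on the list $(G(\sigma_j\oplus\beta))_{\beta\in B}$.
> 7. Return the greedy action of recursion (2).

On windows of probability zero, the algorithm returns a fixed action.

### 4.2 Theoretical guarantees

**Theorem 2 (The window is its own dictionary).** Fix $\ell\ge2$. Window-Plan is a coin-free planner that satisfies (A). It runs in time

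$$
M^{O_\ell(\log(2V_{\max}/\varepsilon))}\le M^{O_\ell(\log M)}.
$$

In particular, it is polynomial for fixed $\varepsilon$ and $\gamma$. Moreover, there is a constant $c_\ell$ such that it runs in time $\operatorname{poly}(M)$ whenever $\operatorname{Ent}(L)\ge c_\ell\log M\cdot\log(2V_{\max}/\varepsilon)$.

*Proof sketch.* Steps 2–4 produce seeds and a mask that agree, with high probability, with independent ideal ones. Any $\ell-1$ consecutive seeds are then independent. Within a window, the only dependence is between the first table and the last.

By (1), the condition $V^\star\le\alpha$ constrains each entry of the first table separately. It is therefore a product of two tests, one on each half. The mask makes the first table look fresh to all such tests, which bounds the mean squared sampling error. A bound in mean suffices because the agent's actions do not affect the law of the windows. Appendix A.2 gives the proof. ∎

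The superpolynomial case of Theorem 2 arises only for nearly deterministic environments. The next result explains why they are the difficult ones.

**Theorem 3 (Barrier to a smaller exponent).** Fix a rational $\gamma\in(0,1)$. Suppose that for every fixed $\ell$ some coin-free planner achieves (A) at discount $\gamma$ in time $M^{o(\log M)}$. Then $\mathsf{NEXP}\not\subseteq\mathsf{TC}^0$.

*Proof sketch.* We store $n$ circuit inputs in $\sqrt n$ table entries, each of which takes a default value with probability at least $1/2$. One fixed window then has probability $2^{-O(\sqrt n)}$. At that accuracy the planner must act correctly on this window, which supplies no randomness. Appendix A.3 gives the proof. ∎

## 5 Conclusion

A look-ahead window holds enough randomness to obtain a near-optimal expected return in quasi-polynomial time, with no coins and no memory. Acting well at every window, or reporting the optimal value, is exactly as hard to derandomize as constant-depth threshold circuits. Theorems 1 and 3 show that faster deterministic planners would require circuit lower bounds; they do not rule such planners out. Our reductions begin at depth three (Remark 1), and we leave open whether (U) can be derandomized at depth two.

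## A Appendix

All functions in (1) and (2) take values in $[0,V_{\max}]$. Since a maximum is $1$-Lipschitz,

$$
|\widehat V_t-V^\star|(u,z_{t:t+\ell-1})\le\gamma\max_{u'}|\widehat W_{t+1}-W|(u',z_{t+1:t+\ell-1}).
\tag{3}
$$

**Lemma 1 (From scores to returns).** The greedy policy $\pi$ satisfies

$$
\max_s\,(V^\star-V^\pi)(s,c)\le2\sum_{t\ge0}\gamma^t\,\mathbb E[\operatorname{err}(C_t)\mid C_0=c].
$$

*Proof.* Every action score at the window $c$ is within $\operatorname{err}(c)$ of $Q^\star$. Hence $V^\star(s,c)-Q^\star(s,c,\pi(s,c))\le2\operatorname{err}(c)$ for all $s$. Unrolling the Bellman equations shows that $V^\star-V^\pi$ is the expected discounted sum of these gaps. The law of $(C_t)$ depends on neither $s$ nor $\pi$. ∎

### A.1 Proof of Theorem 1

We state the reduction in a form that also serves for Theorem 3. Let $\mathcal C$ be a threshold circuit of depth $d\ge1$. Its input $x=(x_1,\dots,x_{n_1})$ consists of $n_1$ independent blocks of $n_2$ bits. Each block has an explicitly given rational law $\nu$ with full support. Put $\rho=\mathbb P(\mathcal C(x)=1)$.

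After adding identity gates and constant inputs, we may assume that $\mathcal C$ is layered and that each gate $g$ has exactly $f$ inputs and a threshold $k_g\in\{1,\dots,f\}$. Here $f$ is at most the original size.

**Lemma 2 (Circuits as look-ahead values).** Fix $d$ and a rational $\gamma$, and let $\ell=d+3$. Given $\mathcal C$, $\nu$ and a rational $q\in[0,1]$, one can construct in polynomial time an MDP with states $s_0,s^+,s^-$ and a rational $\kappa\ge1/\operatorname{poly}(n_1,2^{n_2},f)$ such that:

1. $v^\star(s^+)-v^\star(s^-)=\kappa\rho$.
2. Every action at $s_0$ is a copy of one of two actions, $+$ and $-$. At every window $c$ of positive probability,
$$
Q^\star(s_0,c,+)-Q^\star(s_0,c,-)=\gamma^\ell\kappa(\rho-q).
$$
3. An explicit window $c_0$ has probability at least $\bigl(\tfrac12f^{-d}(\max\nu)^{n_1}\bigr)^\ell$.

*Proof.*

**Two games.** For a literal or constant $g$, put $\Gamma_g^+=g(x)$ and $\Gamma_g^-=0$. For a gate $g$ at height $j\ge1$, let $\overline\Gamma^\pm$ be the average of $\Gamma^\pm$ over its $f$ inputs, and put

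$$
\Gamma_g^+=\max\{\overline\Gamma^+-(k_g-1)f^{-j},\ \overline\Gamma^-\},\qquad
\Gamma_g^-=\max\{\overline\Gamma^+-k_gf^{-j},\ \overline\Gamma^-\}.
$$

We claim that $\Gamma_g^+-\Gamma_g^-=f^{-j}g(x)$. Suppose that exactly $i$ inputs of $g$ equal one. By induction $\overline\Gamma^+-\overline\Gamma^-=if^{-j}$, so

$$
\Gamma_g^+-\Gamma_g^-=f^{-j}\bigl[(i-k_g+1)_+-(i-k_g)_+\bigr]=f^{-j}\mathbf 1[i\ge k_g].
\tag{4}
$$

The number $\Gamma_g^\pm$ is the value of the following game, played with knowledge of $x$. At position $(g,\pm)$ the player chooses the next sign. Choosing $+$ costs the toll subtracted in the definition of $\Gamma_g^\pm$. Chance then selects a uniform input of $g$, which becomes the next gate. At a leaf the player receives $\Gamma^\pm$ of that leaf.

Started at the output gate, the game has $d$ chance moves $y_1,\dots,y_d\in\{1,\dots,f\}$ and total payoff $\Pi\in[-d,1]$.

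**Sources and lotteries.** The *sources* are the blocks $x_i$ and the moves $y_j$. Give them the dates $\tau(x_i)=d+2$ and $\tau(y_j)=d+2+j$. A *lottery* is a pair $(e,w)$, where $e$ is a source and $w$ is one of its possible values. There are $J=n_12^{n_2}+df$ lotteries. Put $p=1/(2J)$.

Create the following states, each with a single action.

- The states $(e,t)$, for $d+2\le t\le\tau(e)$. If $t<\tau(e)$, the successor is $(e,t+1)$. If $t=\tau(e)$, the successor is $(e,w,t+1)$, with $w$ drawn from the law of $e$.
- The states $(e,w,t)$, for $d+2\le t\le2d+3$. If $t<2d+3$, the successor is $(e,w,t+1)$. If $t=2d+3$, the successor is a state $\mathsf{win}$ with probability $p$ and an absorbing sink otherwise.

The state $\mathsf{win}$ pays $1$ and leads to the sink.

Consider a run started at $s^\pm$ at time $0$. The realized value of a source $e$ is read from the entry of $(e,\tau(e))$ in $\Theta_{\tau(e)}$. The lottery outcomes are read from $\Theta_{2d+3}$. The table $\Theta_t$ enters the window at time $t-d-2$. Thus $x$ is revealed at time $0$, the move $y_j$ at time $j$, and the lottery outcomes at time $d+1$.

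**Reports and audit.** Starting from $s^\pm$, the state deterministically records the initial sign and the actions taken at times $0,\dots,d$. These actions are:

- at time $0$, a sign;
- at time $j\in\{1,\dots,d-1\}$, a report of $y_j$ and a sign;
- at time $d$, a report of $y_d$ and a report of the block read by the leaf that the reported moves reach (block $1$ if this leaf is a constant).

The state at time $d+1$ is thus a transcript containing reports on $d+1$ distinct sources. It determines a reported payoff $\Pi\in[-d,1]$. It pays $\gamma^{d+3}\kappa_0(\Pi+d)$, where $\kappa_0=p/(2(d+1))$.

For each source $e$ reported to have value $w'$, this state has one action leading to $(e,d+2)$. It also has one action leading to $(e,w,d+2)$ for each $w\ne w'$.

All unspecified rewards are zero. To obtain a common action set, add zero-reward actions leading to the sink. They never help, since rewards are nonnegative. The MDP has $O(2^{n_2}(2f)^d+Jd)$ states.

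**Truthful reporting is optimal.** If the report on $e$ is true, the agent can reach every lottery of $e$. If it is false, the agent can reach all of them except $(e,w')$. With $\phi$ false reports, exactly $J_0-\phi$ lotteries are therefore reachable, where $J_0=2^{n_2}+df\le J$.

At time $d+1$ the window shows all sources and all lottery outcomes. The agent can thus reach $\mathsf{win}$ exactly when some reachable lottery wins, and we may assume that it does so. The transcript and the sources are independent of $\Theta_{2d+3}$. Conditionally on them, the expected return is

$$
\gamma^{2d+4}\bigl[\kappa_0(\Pi+d)+1-(1-p)^{J_0-\phi}\bigr].
$$

Having $\phi\ge1$ lowers the lottery term by at least $p(1-p)^{J_0-1}\ge p/2$. The term $\kappa_0(\Pi+d)$ always lies in $[0,p/2]$. Hence every truthful transcript is at least as good as every untruthful one. Any policy can therefore be made truthful without loss: follow it until its first false report, and report truthfully from that step on.

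A truthful policy chooses its $j$-th sign using $x,y_1,\dots,y_{j-1}$ and information independent of the sources. It is thus a strategy in the game. Conversely, every strategy in the game defines a truthful policy. Therefore

$$
v^\star(s^\pm)=\gamma^{2d+4}\bigl[\kappa_0(\mathbb E\,\Gamma^\pm_{\mathcal C}+d)+1-(1-p)^{J_0}\bigr].
$$

By (4), item 1 holds with $\kappa=\gamma^{2d+4}\kappa_0f^{-d}$.

**The initial choice.** From a new state $s_0$, let action $\pm$ lead deterministically to $s^\pm$ in $\ell$ steps. Give action $-$ the immediate reward $\gamma^\ell\kappa q$, and make all other actions at $s_0$ copies of it. The window $C_\ell$ is independent of $C_0$, so item 2 follows from item 1.

The only random entries of a table are the sources and the lotteries. Give each source its most likely value and let every lottery lose. Since $(1-p)^J\ge1/2$, repeating this table $\ell$ times gives item 3. ∎

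**From (a) or (b) to (c).** Apply Lemma 2 with $n_2=1$ and $\nu$ uniform. Then $|\mathcal M|$ and $1/\kappa$ are polynomial in the circuit size. Under (b), take $\varepsilon V_{\max}=\kappa\delta/2$; item 1 then gives $\rho$ within $\delta$.

Under (a), take $\varepsilon V_{\max}=\gamma^\ell\kappa\delta/2$ and query the planner at $(s_0,c_0)$ for each $q\in\{0,\delta/2,\delta,\dots,1\}$. We have $V^\pi(s_0,c_0)\le Q^\star(s_0,c_0,\pi(s_0,c_0))$. Hence the answer $+$ implies $\rho\ge q-\delta/2$, and the answer $-$ implies $\rho\le q+\delta/2$. The largest $q$ answered $+$, or $0$ if there is none, is within $\delta$ of $\rho$.

For constant $\delta$ and circuits of size $\operatorname{poly}(n)$, both reductions have $M=\operatorname{poly}(n)$. Time $2^{M^{o(1)}}$ then becomes $2^{n^{o(1)}}$, and Fact 1 gives the last assertion of the theorem.

**From (c) to (a).** In this part, let $\eta=\varepsilon/(6\ell V_{\max}^2)$, $K=\lceil V_{\max}\lceil\log(1/\eta)\rceil\rceil$ and $N=\lceil2|\mathcal S|/\eta^2\rceil$. Round the transition probabilities to dyadic numbers, obtaining a product law $L'$ within $\eta$ of $L$ in total variation. A table with law $L'$ is generated from polynomially many uniform bits, say $m'$, by comparisons with constants.

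Fix the queried window. Let $Z_j=\theta_j$ for $1\le j<\ell$, and let $Z_\ell,Z_{\ell+1},\dots$ be i.i.d. with law $L'$. For $t=K,\dots,1$ we choose $\mu=\mu_{t+\ell-1}$ so that

$$
\Phi_t(\mu):=V_{\max}^{-2}\sum_u\mathbb E\Bigl[\bigl((\mathbb E_\mu-\mathbb E_{L'})\widehat V_t(u,Z_{t:t+\ell-2},\cdot)\bigr)^2\Bigr]\le\eta^2.
\tag{5}
$$

The function $\widehat V_t$ depends only on dictionaries with later dates, which have already been chosen.

*A circuit for $\widehat V_t$.* Unroll (2) for $\ell$ steps, or until $\widehat W_{K+1}$ is reached. The terminal values $\widehat W_{t+\ell}$ are evaluated only at dictionary tables. They can be computed in polynomial time and hardwired.

Each of the $\ell$ layers has $O(|\mathcal S|N^\ell)$ values. These are obtained from the next layer by table look-up, multiplication by constants, iterated addition and maximum. All numbers have polynomial length over a common denominator. Iterated addition, multiplication and comparison have polynomial-time constructible threshold circuits of constant depth (Chandra et al., 1984). So $\widehat V_t$, as a function of $\ell$ arbitrary tables, has a constructible circuit of polynomial size and depth $O(\ell)$.

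*Choosing $\mu$.* If $\mu$ consists of $N$ independent samples of $L'$, then $\mathbb E\,\Phi_t(\mu)\le|\mathcal S|/N\le\eta^2/2$. We fix the $Nm'$ bits that generate $\mu$ one at a time.

Write $\psi=\widehat V_t(u,Z_{t:t+\ell-2},\cdot)/V_{\max}$, and let $Y,Y'$ be fresh independent tables with law $L'$. Given the bits fixed so far, the conditional expectation of the $u$-th term of (5) is the mean of

$$
(\mathbb E_\mu\psi-\psi(Y))\,(\mathbb E_\mu\psi-\psi(Y')).
$$

This is a $[-1,1]$-valued function of uniform bits, computed in depth $O(\ell)$. Comparing it with a fresh uniform dyadic number turns its mean into an acceptance probability, up to any inverse-polynomial error.

With $\mathrm{CAPP}_{O(\ell)}$ we can thus estimate the conditional expectation of $\Phi_t$ within $\eta^2/(4Nm')$, for both values of the next bit. We keep the value with the smaller estimate. The conditional expectation rises by at most $\eta^2/(2Nm')$ per bit, which proves (5).

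*Error.* Let $e_t=\mathbb E\max_u|\widehat W_t-W|(u,Z_{t:t+\ell-2})$. Decompose

$$
\widehat W_t-W=(\mathbb E_{\mu_{t+\ell-1}}-\mathbb E_{L'})\widehat V_t+\mathbb E_{L'}(\widehat V_t-V^\star)+(\mathbb E_{L'}-\mathbb E_L)V^\star.
$$

Bound the first term by (5) and Jensen's inequality, the second by (3), and the third by total variation. This gives $e_t\le2\eta V_{\max}+\gamma e_{t+1}$, so

$$
\operatorname{err}(c)=e_1\le2\eta V_{\max}^2+\gamma^KV_{\max}\le3\eta V_{\max}^2.
$$

The bound holds at every window. Lemma 1 then gives a loss of at most $6\eta V_{\max}^3\le\varepsilon V_{\max}$, which is (U).

**From (c) to (b).** Run the same construction with all the $Z_j$ drawn from $L'$. Estimate $\mathbb E\,\widehat W_1(s,Z_{1:\ell-1})$ within $\eta V_{\max}$ by one more call to $\mathrm{CAPP}_{O(\ell)}$. Since $v^\star(s)$ is the mean of $W(s,\cdot)$ under $L^{\otimes(\ell-1)}$, the total error is at most $3\eta V_{\max}^2+\ell\eta V_{\max}\le\varepsilon V_{\max}$. ∎

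**Remark 1 (Depth three).** At $\ell=3$, both tasks already contain additive approximate counting for DNF formulas, whose deterministic complexity is a classical question (see Gopalan et al., 2013). Use the sources and lotteries above with $d=0$ and $n$ one-bit blocks.

At time $0$ the agent picks a term, which reports the values of its literals. It also receives direct access to both lotteries of every other variable. One additional action gives direct access to exactly $2n-1$ lotteries. The optimal value is then $\gamma^4[1-(1-p)^{2n-1}+p(1-p)^{2n-1}\rho]$, and an initial choice compares it with a constant as before.

### A.2 Proof of Theorem 2

We use the parameters of Section 4.1. The proof has three steps: (i) reducing $\operatorname{err}$ to one-step sampling errors, (ii) coupling the computed seeds with ideal ones, and (iii) bounding the sampling errors of the ideal seeds.

**(i) Propagation of errors.** For $1\le j<\ell$, let $\mu_j$ be the point mass at $\theta_j$. Draw $z_j\sim\mu_j$ independently, and set

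$$
D_t=\mathbb E_z\max_u\bigl|(\mathbb E_{\mu_{t+\ell-1}}-\mathbb E_L)V^\star(u,z_{t:t+\ell-2},\cdot)\bigr|.
$$

**Lemma 3.** For any dictionaries, $\operatorname{err}(c)\le\sum_{t=1}^K\gamma^{t-1}D_t+\eta V_{\max}$.

*Proof.* Let $e_t=\mathbb E_z\max_u|\widehat W_t-W|(u,z_{t:t+\ell-2})$. We have

$$
\widehat W_t-W=\mathbb E_{\mu_{t+\ell-1}}(\widehat V_t-V^\star)+(\mathbb E_{\mu_{t+\ell-1}}-\mathbb E_L)V^\star.
$$

By (3), $e_t\le\gamma e_{t+1}+D_t$. Finally, $e_1=\operatorname{err}(c)$, $e_{K+1}\le V_{\max}$ and $\gamma^K\le e^{-k}\le\eta$. ∎

**(ii) From tables to seeds.** Call a half $\theta^i$ *typical* if

$$
\eta^{-1}2^{-h-\Delta}\le L_i(\theta^i)\le\eta\,2^{-h+\Delta}.
\tag{6}
$$

**Lemma 4.** A half drawn from $L_i$ is typical with probability at least $1-2\eta$.

*Proof.* Let $I$ be the sum of $\min\{\Lambda,-\log P(\theta(s,a)\mid s,a)\}$ over the entries $(s,a)$ of the half. The truncation is active with probability at most $|\mathcal S|^2|\mathcal A|2^{-\Lambda}\le\eta$. Otherwise $I=-\log L_i(\theta^i)$.

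For $0<x\le2^{-\Lambda}$ we have $x\log(2^{-\Lambda}/x)\le2^{-\Lambda}$. So the truncation lowers the mean by at most $1$, and $|\mathbb EI-h|\le\Lambda$.

The summands are independent and lie in $[0,\Lambda]$, so $\operatorname{Var}I\le\Lambda\,\mathbb EI$. By Bernstein's inequality, except with probability $2e^{-k}\le\eta$,

$$
|I-\mathbb EI|\le\sqrt{2\Lambda k\,\mathbb EI}+\tfrac23\Lambda k\le\frac{\mathbb EI}{20\ell}+10\ell\Lambda k+\tfrac23\Lambda k.
$$

It follows that $|I-h|+k\le h/(20\ell)+10\ell\Lambda k+\tfrac23\Lambda k+3\Lambda\le\Delta$, which is (6). ∎

Let $\theta^i\sim L_i$, and let $\xi$ be independent and uniform on $[0,1)$. Then $U=F_i(\theta^i)+L_i(\theta^i)\xi$ is uniform on $[0,1)$.

**Lemma 5.** For each of the following identities, the probability that $\theta^i$ is typical and the identity fails is at most $\eta$:

$$
G_i([U]_m)=\theta^i,\tag{7}
$$

$$
[F_i(\theta^i)+L_i(\theta^i)[\xi]_{2\Delta}]_m=[U]_m,\tag{8}
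$$

$$
[F_i(\theta^i)]_{h-\Delta}=[U]_{h-\Delta}\qquad(\text{when }h\ge\Delta).\tag{9}
$$

*Proof.* If (7) fails, then $L_i(\theta^i)\xi<2^{-m}$, and (6) gives $\xi<\eta$.

In (8), the number being truncated lies below $U$ by at most $L_i(\theta^i)2^{-2\Delta}\le\eta2^{-m}$. Failure thus requires the fractional part of $2^mU$ to be at most $\eta$, which has probability $\eta$.

In (9), the number being truncated lies below $U$ by at most $\eta2^{-(h-\Delta)}$, and the same argument applies. ∎

Let $L'$ now denote the law of $G(\sigma)$ for a uniform seed $\sigma$. Applying Lemma 4 and (7) to both halves gives

$$
\operatorname{TV}(L',L)\le6\eta.
\tag{10}
$$

If $h<4\ell\Delta$, every dictionary equals $L'$. Then $D_t\le6\eta V_{\max}$, and Lemma 3 gives $\operatorname{err}(c)\le7\eta V_{\max}^2$.

Until the conclusion, assume $h\ge4\ell\Delta$. We first check that step 3 has enough bits. We have $m\le2h\le|\mathcal S||\mathcal A|\log|\mathcal S|+2\le2^\Lambda$ and $1/\lambda\le5\cdot2^{2\Lambda}$. Hence $\log|B|\le8\Lambda\le\Delta$. Step 3 therefore reads at most

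$$
4(\ell-1)\Delta+(h+\Delta)+\Delta\le2(h-\Delta)
$$

bits, and the right side is the length of $R$.

In the *ideal experiment*, the variables $\sigma_1,\dots,\sigma_{\ell-1}$, $w$ and $\beta^\circ$ are independent and uniform. The observed tables are $\theta_j=G(\sigma_j)$ for $1\le j<\ell$, and the dictionaries are built by steps 5 and 6.

**Lemma 6 (Coupling).** Window-Plan on a window drawn from $L^{\otimes\ell}$ can be coupled with the ideal experiment so that $\theta_{1:\ell-1}$ and all dictionaries agree with probability at least $1-8\ell\eta$.

*Proof.* Extend the two halves of $\theta_0$ to independent uniform reals $U_0^1,U_0^2$ as above, using auxiliary randomness. Put $R^\ast=([U_0^1]_{h-\Delta},[U_0^2]_{h-\Delta})$. This string is uniform and independent of $\theta_{1:\ell-1}$.

Parse $R^\ast$ as in step 3, and extend each $\xi_j^i$ to a uniform real by appending fresh bits. Form the corresponding reals $U_j^i$. They are independent and uniform, and they are independent of $(w,\beta^\circ)$. The seeds $([U_j^1]_m,[U_j^2]_m)$ thus realize the ideal experiment.

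The two experiments agree if (9) holds for both halves of $\theta_0$, and (7) and (8) hold for all other halves. By Lemmas 4 and 5, each of the $2\ell$ halves fails with probability at most $4\eta$. ∎

**(iii) Sampling errors of the ideal seeds.** A *rectangle* is a function $(x^1,x^2)\mapsto A_1(x^1)A_2(x^2)$, with $A_1,A_2:\{0,1\}^m\to\{0,1\}$.

**Lemma 7.**

1. For every $g:\{0,1\}^{2m}\to[0,1]$ and uniform $\sigma$,
$$
\mathbb E_\sigma\bigl(\mathbb E_{\beta\in B}\,g(\sigma\oplus\beta)-\mathbb Eg\bigr)^2\le\lambda^2.
$$
2. For every rectangle $A$ and every fixed $x\in\{0,1\}^{2m}$, the ideal mask $b$ satisfies $|\mathbb E_bA(x\oplus b)-\mathbb EA|\le\lambda$.

*Proof.* By Parseval's identity, the left side of item 1 equals $\sum_{\chi\ne1}\hat g(\chi)^2(\mathbb E_B\chi)^2\le\lambda^2$.

For item 2, a shifted rectangle is a rectangle with the same mean, so we may take $x=0$. Then

$$
\mathbb E\,A_1(w)A_2(w\oplus[\beta^\circ]_m)=\sum_\chi\hat A_1(\chi)\hat A_2(\chi)\,\mathbb E\chi([\beta^\circ]_m).
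$$

The trivial character contributes $\mathbb EA$. By Cauchy–Schwarz, the others contribute at most $\lambda$ in absolute value. ∎

**Lemma 8 (Reusing a seed).** In the ideal experiment, $\mathbb ED_t\le7\eta V_{\max}$ for every $t$.

*Proof.* Given $b$, the seeds $\sigma_{t+1},\dots,\sigma_{t+\ell-1}$ are a cyclic reordering of $\sigma_1,\dots,\sigma_{\ell-1}$, each possibly shifted by $b$. They are therefore independent, uniform and independent of $b$.

For $t\le j\le t+\ell-2$, write $z_j=G(\sigma_j\oplus\beta_j)$. Here $\beta_j=0$ if $j<\ell$, and otherwise $\beta_j$ is an independent uniform element of $B$. Condition on these $\beta_j$ and on $\sigma_{t+1},\dots,\sigma_{t+\ell-2}$. Then $\sigma:=\sigma_{t+\ell-1}$ and $b$ remain independent with their original laws, and $z_t=G(\sigma\oplus\beta_t\oplus b)$.

Fix a state $u$, and define for seeds $x,y$

$$
g(x,y)=1-\frac{V^\star(u,G(x),z_{t+1:t+\ell-2},G(y))}{V_{\max}},\qquad
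\Psi(x,\sigma)=\bigl(\mathbb E_{\beta\in B}\,g(x,\sigma\oplus\beta)-\mathbb E_y\,g(x,y)\bigr)^2.
$$

Fix $y$ and $\alpha\in[0,1]$. By (1), the value $V^\star$ in this display is at most $\alpha V_{\max}$ exactly when

$$
r(u,a)+\gamma W\bigl(G(x)(u,a),z_{t+1:t+\ell-2},G(y)\bigr)\le\alpha V_{\max}\quad\text{for all }a.
$$

Each of these conditions involves one entry of $G(x)$, and hence only one of $x^1,x^2$. The indicator of their conjunction is a rectangle. Integrating over $\alpha$ shows that $g(\cdot,y)$ is an average of rectangles. Rectangles are closed under products, so $g(\cdot,y)g(\cdot,y')$ is also an average of rectangles.

Expanding the square, $\Psi(\cdot,\sigma)$ is a combination of three such averages, with coefficients $1,-2,1$. Apply item 2 of Lemma 7 for each fixed $\sigma$, and then item 1 for each fixed $x$. With $x$ uniform and independent of $\sigma$, this gives

$$
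\mathbb E_{\sigma,b}\Psi(\sigma\oplus\beta_t\oplus b,\sigma)\le\mathbb E_{\sigma,x}\Psi(x,\sigma)+4\lambda\le\lambda^2+4\lambda\le5\lambda.
$$

Summing over $u$ and using Jensen's inequality,

$$
\mathbb E\max_u\bigl|(\mathbb E_{\mu_{t+\ell-1}}-\mathbb E_{L'})V^\star(u,z_{t:t+\ell-2},\cdot)\bigr|\le V_{\max}\sqrt{5\lambda|\mathcal S|}=\eta V_{\max}.
$$

By (10), replacing $L'$ with $L$ adds at most $6\eta V_{\max}$. ∎

**Conclusion.** When $h\ge4\ell\Delta$, Lemmas 3, 6 and 8 and the bound $\operatorname{err}\le V_{\max}$ give

$$
\mathbb E_{C\sim L^{\otimes\ell}}\operatorname{err}(C)\le7\eta V_{\max}^2+\eta V_{\max}+8\ell\eta V_{\max}\le12\ell\eta V_{\max}^2.
$$

We saw that this bound also holds when $h<4\ell\Delta$. Every $C_t$ has law $L^{\otimes\ell}$. By Lemma 1, the left side of (A) is therefore at most $24\ell\eta V_{\max}^3\le\varepsilon V_{\max}$.

For the running time, $h<4\ell\Delta$ implies $h<h/5+45\ell^2\Lambda k$, and so $h<57\ell^2\Lambda k$. In that case $N=2^{2m}=2^{O(\ell^2\Lambda k)}$. In the other case $N=|B|\le2^{8\Lambda}$, and this case applies whenever $\operatorname{Ent}(L)\ge114\ell^2\Lambda k+2$.

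The algorithm takes time $\operatorname{poly}(M)\cdot N^\ell$. Since $\Lambda=O_\ell(\log M)$ and $k=O_\ell(\log(2V_{\max}/\varepsilon))$, both stated bounds follow. ∎

**Remark 2 (Noisy look-ahead).** Theorem 2 also holds in the local corruption model of Pla et al. (2026b), with the noise channel included in the input. There the observed tables again have a product law. In (1) and (2), evaluation at the successor becomes an average under a posterior that depends on one observed entry. Inequality (3) and the rectangle property in Lemma 8 both survive this change, and the rest of the proof is the same.

### A.3 Proof of Theorem 3

Let $\mathcal C$ have constant depth $d$, $n$ inputs and size $\operatorname{poly}(n)$. Suppose that it is either unsatisfiable or accepts at least a quarter of its inputs.

Add unused inputs to form $n_1=\lceil\sqrt n\rceil$ blocks of $n_2=n_1$ bits. Let $\nu$ be the equal mixture of the uniform law and the point mass at the zero string. Under $\nu^{\otimes n_1}$, every input has at least $2^{-n_1}$ times its uniform probability. So $\rho=0$ in the first case, and $\rho\ge2^{-n_1-2}$ in the second.

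Apply Lemma 2 with $q=2^{-n_1-3}$. At $(s_0,c_0)$, action $-$ is optimal in the first case and action $+$ in the second. The other action loses at least $\gamma^\ell\kappa q$. The window $c_0$ has probability at least $p_0=(2^{-n_1-1}f^{-d})^\ell$.

Run the planner with $\varepsilon V_{\max}=p_0\gamma^\ell\kappa q/2$. The integrand in (A) is nonnegative, so the loss at $(s_0,c_0)$ is at most $\gamma^\ell\kappa q/2$. The planner's action at this single input therefore distinguishes the two cases.

For fixed $d$ and $\gamma$, both $|\mathcal M|$ and $1/\varepsilon$ are $2^{O(\sqrt n)}$. The whole test takes time $2^{O(\sqrt n)}+M^{o(\log M)}=2^{o(n)}$. Since $d$ and the polynomial size bound were arbitrary, Fact 1 gives $\mathsf{NEXP}\not\subseteq\mathsf{TC}^0$. ∎
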